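# Sharp efficiency bounds for the change-point mle in independent sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be lost by estimating a change-point by maximum likelihood. For any two known distributions and any sample size, the absolute error of the mle is stochastically at most twice that of any other estimator, when probabilities are averaged over the location of the change. The factor two is best possible for every pair of distributions that are not mutually singular. The proof also gives the asymptotic minimax coverage of confidence sets of any fixed size. We then show that the asymptotic mean square efficiency of the mle is at least 1/4 in general and exceeds 2/5 in symmetric models, and that both constants are sharp. For a change in a Gaussian mean, of any size and in any dimension, it exceeds 1/2. Hence the mle has smaller asymptotic mean square error than a draw from Cobb's conditional distribution in the Gaussian case, as earlier simulations suggested, but this can fail for symmetric log-concave errors.

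## 1. Introduction

The time at which a sequence of observations changes its distribution is usually estimated by maximum likelihood. Asymptotic efficiency, the customary argument for that method, does not apply here. The likelihood does not become Gaussian in shape, and its mode and mean remain different however long the record is. A user of the mle may therefore ask how large the resulting loss can be.

Hinkley (1970) identified the limiting error of the mle as the maximizer of a two-sided random walk. Cobb (1978) proposed a conditional distribution, which is the posterior under a uniform prior. Fotopoulos, Jandhyala and Khapalova (2010) compared the two by simulation, under Gaussian, symmetric and asymmetric errors. They found that the mle had the smaller mean square error (MSE) in all but one of their configurations. Is this a theorem? If it is not, how far can the mle fall behind Cobb's solution, or behind any other procedure?

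Earlier answers concern particular losses or particular models. Hu and Rukhin (1995) showed that the mle attains the asymptotic minimax bound for the probability of missing the change-point, and Borovkov (1999) constructed asymptotically optimal procedures. Under squared error the posterior mean is optimal. As the size of the change tends to zero, the efficiency of the mle is described by the Brownian value $8\zeta(3)/13\approx0.74$ [Ibragimov and Has'minskii (1981), Rubin and Song (1995)]. For Poisson likelihood ratios, Dachian (2010) conjectured from simulations that it lies between $1/2$ and this value. Related comparisons appear in Enikeeva (2011), Gushchin, Kordzakhia and Novikov (2018) and Grønneberg, Hermansen and Hjort (2026). We know of no earlier efficiency bound covering all pairs of distributions.

The purpose of this article is to give the sharp bounds. The main observation is that the number of candidates more likely than the true change-point bounds the error of every estimator from below. By the equivalence principle of Sparre Andersen (1953), the same number bounds the error of the mle from above. The symmetric and Gaussian cases need finer arguments, based on the Wiener–Hopf factorization.

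Section 2 sets up the problem. Section 3 states the results for arbitrary distributions, and Section 4 compares mean square errors. Section 5 gives a numerical illustration and Section 6 a discussion. The proofs are in Appendices A and B.

## 2. The mle and its competitors

Let $F_1\ne F_2$ be known distributions with densities $f_1,f_2$, whose supports may differ. Under $P_\tau$, $1\le\tau\le n-1$, the observations $Y_1,\dots,Y_n$ are independent. The first $\tau$ have law $F_1$ and the rest have law $F_2$. We write $\bar P$ for the joint law when $\tau$ is uniformly distributed. The likelihood of the candidate $j$ is
$$L_j=\prod_{i\le j}f_1(Y_i)\prod_{i>j}f_2(Y_i).$$
Say that $i$ *outranks* $j$ if $L_i>L_j$, or if $L_i=L_j$ and $i<j$. The mle $\hat\tau_n$ is the candidate that outranks all the others.

Under $P_\tau$, the sequences $S_j=\log(L_{\tau-j}/L_\tau)$ and $S_j^*=\log(L_{\tau+j}/L_\tau)$ are independent random walks. Their increments, with values in $[-\infty,\infty)$, are distributed as
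$$X=\log(f_2/f_1)(Y),\quad Y\sim F_1,\qquad X^*=\log(f_1/f_2)(Y^*),\quad Y^*\sim F_2.$$
Continue both walks indefinitely, and put $Z_{-j}=e^{S_j}$ and $Z_j=e^{S_j^*}$ for $j\ge0$. For $j\geq 1$, let $c_j=1-d_{\rm TV}(F_1^{\otimes j},F_2^{\otimes j})$. This is the integral of the smaller of the two product densities, so
$$c_j=P(S_j\ge0)+P(S_j^*>0)=E\min(1,Z_{\pm j})\le\rho^j,\qquad \rho=\int\sqrt{f_1f_2}<1.\tag{2.1}$$

Put $\pi_j=Z_j/\sum_iZ_i$. We compare three limiting errors:

- $\xi$, the smallest maximizer of $\pi$, which is the error of the mle;
- $\xi_B=\sum_jj\pi_j$, the error of the posterior mean;
- $\xi_C$, a draw from $\pi$. Its law is Cobb's distribution with an unrestricted window, centered at the true change-point and averaged over samples.

The finite sample errors are obtained by restricting $Z$ to $-\tau<j<n-\tau$. Given the walks, all the mean square errors are bounded by $\sum_jj^2\min(1,Z_j)$, which is integrable by (2.1). Hence the laws and MSEs converge as $\tau,n-\tau\to\infty$, and also under $\bar P$ as $n\to\infty$. In particular, $E\xi_B^2$ is the limit of the least MSE attainable under $\bar P$.

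Let $M,M^*$ be the overall maxima of $S,S^*$, including time zero. Let $T$ be the last time that $S$ equals $M$, and $T^*$ the first time that $S^*$ equals $M^*$. We use two classical results [Sparre Andersen (1953), Spitzer (1956); see Feller (1971), Chapters XII and XVIII].

*Equivalence principle.* For a random walk with finitely many steps, the number of $j\ge1$ with $S_j>0$ has the law of the first time of the maximum. The number with $S_j\ge0$ has the law of the last time of the maximum.

*Spitzer's identity.* For $0<s\le1$ and $\lambda\ge0$,
$$E[s^Te^{-\lambda M}]=\exp\Big\{\sum_{j\ge1}\frac1jE[s^je^{-\lambda S_j}-1;\,S_j\ge0]\Big\}.\tag{2.2}$$
The same holds for $(T^*,M^*)$, with $S_j^*$ and the events $\{S_j^*>0\}$.

Both results extend to increments equal to $-\infty$, by replacing that value with a large negative constant and passing to the limit.

**Remark.** We do not use the formula for the law of $\xi$ in Theorem 3.1 of Fotopoulos, Jandhyala and Khapalova (2010). It treats $M$, given $M>0$, as standard exponential, and is an approximation. Indeed, its terms sum to $1+P(M>0)^2\{1-2E(e^{-M}\mid M>0)\}$, and the conditional expectation tends to $1/3$ as the size of the change grows.

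## 3. Error of the mle under arbitrary distributions

### 3.1. The finite sample case

Let $\mathcal C_k$ consist of the $k+1$ highest ranking candidates, or of all candidates if there are fewer. Define
$$r_0=\exp\Big(-\sum_{j\ge1}\frac{c_j}j\Big),\qquad kr_k=\sum_{j=1}^kc_jr_{k-j},\quad k\ge1.\tag{3.1}$$
Estimators below may be real valued and randomized.

**Theorem 3.1.** *Let $F_1\neq F_2$ and $n\ge2$.*

(i) *For every $\tau$ and every integer $k\ge0$,*
$$P_\tau(|\hat\tau_n-\tau|\le k)\ \ge\ P_\tau(\tau\in\mathcal C_k)\ \ge\ r_0+\dots+r_k.$$
*The middle term converges to the right-hand side as $\tau,n-\tau\to\infty$.*

(ii) *Every confidence set $\mathcal D$ with at most $k+1$ elements satisfies $\bar P(\tau\in\mathcal D)\le\bar P(\tau\in\mathcal C_k)$.*

(iii) *For every estimator $\delta$ and every $x\ge0$,*
$$\bar P(|\hat\tau_n-\tau|>2x)\ \le\ \bar P(|\delta-\tau|>x).\tag{3.2}$$

Part (ii) is the usual optimality of highest posterior sets. Together with (i), it shows that $r_0+\dots+r_k$ is exactly the asymptotic minimax coverage of sets of size $k+1$, and that $\mathcal C_k$ guarantees this coverage for every $n$ and $\tau$. For likelihood-based sets of random size, see Siegmund (1988).

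Part (iii) gives $\bar E\ell(|\hat\tau_n-\tau|)\le\bar E\ell(2|\delta-\tau|)$ for every nondecreasing loss $\ell$. Letting $n\to\infty$, it also gives
$$P(|\xi|>2x)\le\liminf_n\max_\tau P_\tau(|\delta_n-\tau|>x)\tag{3.3}$$
for any sequence of estimators. The case $x=0$ corresponds to the bound of Hu and Rukhin (1995). Only the limit law of the mle enters (3.3). It therefore also covers the mle with estimated parameters whenever the equivalence result of Hinkley (1972) applies, even against competitors that know the parameters.

### 3.2. The case of high confidence levels

For $0<\alpha<1$, let $k(\alpha)$ be the least integer $k\geq0$ with $P(|\xi|>k)\le\alpha$. Let $k^\circ(\alpha)$ be the least integer $k\geq0$ for which some estimators satisfy $\limsup_n\max_\tau P_\tau(|\delta_n-\tau|>k)\le\alpha$.

**Theorem 3.2.** *If $F_1\ne F_2$ are not mutually singular, then $k(\alpha)\le2k^\circ(\alpha)$ for every $\alpha$, and $k(\alpha)/k^\circ(\alpha)\to2$ as $\alpha\to0$.*

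Thus no such model allows a smaller constant in (3.2). The competing estimator in the proof is of a type familiar from large deviation efficiency [Korostelev (1997), Puhalskii and Spokoiny (1998)].

## 4. Mean square performance against Cobb's solution

Define the efficiency of the mle by $\mathrm{eff}=E\xi_B^2/E\xi^2$. Lemma 1 below records that $E\xi_C^2=2E\xi_B^2$. The mle therefore has smaller MSE than Cobb's solution exactly when $\mathrm{eff}>1/2$.

Call the model *symmetric* if $X$ and $X^*$ are finite and have the same atomless law. Location shifts of $t$, logistic and Gaussian distributions are examples.

**Theorem 4.1.** *Suppose that $F_1\ne F_2$ are not mutually singular.*

(i) *In all cases $\mathrm{eff}\ge1/4$, that is, $E\xi^2\le2E\xi_C^2$.*

(ii) *In a symmetric model $\mathrm{eff}>2/5$, that is, $E\xi^2<\frac54E\xi_C^2$.*

(iii) *If $F_i=N(\mu_i,\Sigma)$ with $\Sigma$ positive definite, in any dimension, then $\mathrm{eff}>1/2$, that is, $E\xi^2<E\xi_C^2$.*

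*The constants in* (i) *and* (ii) *are best possible, even among location shifts of positive, smooth, log-concave densities.*

## 5. Confidence sets for the Nacetinsky creek

For a Gaussian change with Mahalanobis size $\eta$, we have $c_j=2\bar\Phi(\eta\sqrt j/2)$. Fotopoulos, Jandhyala and Khapalova (2010) estimated $\eta=1.60$ for the trivariate water discharges of the Nacetinsky creek. Treating the parameters as known, they reported a level of 96.5% for a nine-year interval centered at the mle. For this $\eta$, recursion (3.1) gives the following values, to three decimals.

| Number of years, $k+1$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $r_0+\dots+r_k$ | 0.511 | 0.728 | 0.839 | 0.902 | 0.939 | 0.961 | 0.975 |

With known parameters, the six most likely years thus form a 96% confidence set for a record of any length. The years need not be consecutive. In long records, no rule that names five years can guarantee 95%.

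## 6. Discussion

The change-point mle is within a factor two of optimal for all nondecreasing losses at once, with no regularity assumptions. Its asymptotic advantage over Cobb's solution holds for every Gaussian change in mean, but does not follow from symmetry or log-concavity of the errors.

We do not claim that $1/2$ is the best Gaussian constant. The results concern the correctly specified likelihood, and the finite sample and MSE statements assume known parameters.

## Appendix A

### Proof of Theorem 3.1

The number of candidates that outrank $\tau$ is
$$R_n=\#\{1\le j<\tau:S_j\ge0\}+\#\{1\le j<n-\tau:S_j^*>0\},$$
and $\tau\in\mathcal C_k$ if and only if $R_n\le k$. Let $T_n$ be the last maximizer of $S_j$ over $0\le j<\tau$, and $T_n^*$ the first maximizer of $S_j^*$ over $0\le j<n-\tau$. The error $\hat\tau_n-\tau$ equals either $-T_n$ or $T_n^*$. The equivalence principle and the independence of the walks give
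$$|\hat\tau_n-\tau|\le T_n+T_n^*\overset{d}{=}R_n.$$
This proves the first inequality in (i).

Let $R$ be the corresponding count for the infinite walks. Then $R_n\le R$, and $R_n\to R$ as $\tau,n-\tau\to\infty$. Hence $R\overset d=T+T^*$. By (2.1) and (2.2),
$$Es^R=\exp\Big\{\sum_{j\ge1}c_j(s^j-1)/j\Big\}.$$
Differentiating and comparing coefficients gives $P(R=k)=r_k$, which completes (i).

Under $\bar P$ the posterior is proportional to $L_j$. No set of at most $k+1$ candidates has more posterior mass than $\mathcal C_k$, and (ii) follows.

For (iii), put $k=\lfloor2x\rfloor$. The interval $[\delta-x,\delta+x]$ contains at most $k+1$ integers. By (ii) and then (i),
$$\bar P(|\delta-\tau|\le x)\le\bar P(\tau\in\mathcal C_k)\le\bar P(|\hat\tau_n-\tau|\le2x).\qquad\square$$

### Proof of Theorem 3.2

The inequality follows from (3.3). By (2.1), $c_{i+j}\ge c_ic_j>0$, so $-j^{-1}\log c_j$ converges to some $I\in(0,\infty)$.

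Identity (2.2) gives $P(T=j)\ge P(T=0)P(S_j\ge0)/j$, and the analogous bound for $T^*$. Therefore, for $j\geq1$,
$$P(|\xi|=j)\ge P(T=j,T^*=0)+P(T=0,T^*=j)\ge r_0c_j/j.$$
It follows that $k(\alpha)\ge(1+o(1))I^{-1}\log(1/\alpha)$.

Next fix $k$, and let $\mathcal J$ be the set of candidates that outrank every candidate at distance more than $2k$ from them. This set contains $\hat\tau_n$ and has diameter at most $2k$. The estimator $\delta_n=(\min\mathcal J+\max\mathcal J)/2$ thus satisfies
$$P_\tau(|\delta_n-\tau|>k)\le P_\tau(\tau\notin\mathcal J)\le\sum_{j>2k}c_j.$$
Hence $k^\circ(\alpha)\le(1+o(1))(2I)^{-1}\log(1/\alpha)$. Together with $k(\alpha)\le2k^\circ(\alpha)$, this proves the limit. $\square$

## Appendix B

### Lemmas for Theorem 4.1

The first lemma is a covariance inequality in the manner of Weinstein and Weiss (1988). Its test function is chosen to produce the pairwise error probabilities of Ziv and Zakai (1969). The identity for $E\xi_C^2$ is standard. Put
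$$N=\sum_{j\ge1}\min(1,Z_{-j}),\qquad N^*=\sum_{j\ge1}\min(1,Z_j).$$
By (2.1), these are square integrable and have equal means.

**Lemma 1.** *We have $E\xi_C^2=2E\xi_B^2$ and*
$$\Big(\sum_{j\ge1}jc_j\Big)^2\le E\xi_B^2\,(\operatorname{Var}N+\operatorname{Var}N^*).$$

*Proof.* Let $P_j$ now denote the law of the doubly infinite sequence with a change after time $j$, so that $P=P_0$. These laws differ in finitely many coordinates, and $\pi_j\,dP_0=\pi_0\,dP_j$. Suppose $H(\pi,t)\ge0$ is unchanged when $\pi$ and $t$ are translated together. Then
$$E_0[\pi_jH(\pi,j)]=E_j[\pi_0H(\pi,j)]=E_0[\pi_{-j}H(\pi,0)].$$
Summing over $j$ gives
$$EH(\pi,0)=E\sum_t\pi_tH(\pi,t).\tag{B.1}$$
This extends to signed $H$ with $E|H(\pi,0)|<\infty$. Taking $H=(\xi_B-t)^2$ shows that the expected variance of $\pi$ is $E\xi_B^2$, so $E\xi_C^2=2E\xi_B^2$.

For $\pi_t>0$, let $g(t)=\sum_i\operatorname{sign}(i-t)\min(1,\pi_i/\pi_t)$. Then $g(0)=N^*-N$. By antisymmetry, $\sum_t\pi_tg(t)=0$ and
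$$\sum_t\pi_t(\xi_B-t)g(t)=\sum_{t<i}(i-t)\min(\pi_t,\pi_i)=\sum_t\pi_t\sum_{j\ge1}j\min(1,\pi_{t+j}/\pi_t).$$
The sums converge absolutely a.s., because $E\sqrt{Z_j}=\rho^{|j|}$. Applying (B.1) to both ends gives $E[\xi_B(N^*-N)]=\sum_jjc_j$. The Cauchy–Schwarz inequality completes the proof. $\square$

In Lemmas 2–4 the model is symmetric. Let $G=\sum_{j\ge1}P(S_j\in\cdot)$. Using (2.2), put
$$m=ET=G(0,\infty),\qquad v=\operatorname{Var}T=\sum_{j\ge1}jP(S_j>0),\qquad p=P(M=0).$$
Let $A,B$ have law $G(\cdot\cap(0,\infty))/m$, independently of each other and of the walks. Define
$$U=\min(M,M^*),\qquad D=|M-M^*|,\qquad w=Ee^U,\qquad a=Ee^{\min(A,B)},$$
$$\gamma=1-Ee^{-M},\qquad d_1=1-Ee^{-A},\qquad d_2=1-Ee^{-|A-B|}.$$
Symmetry and a change of measure give $E\varphi(S_j)=E[e^{S_j}\varphi(-S_j)]$ for $\varphi\geq0$. Consequently,
$$\int\varphi\,dG=mE[\varphi(A)+e^A\varphi(-A)].\tag{B.2}$$

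**Lemma 2.** *For bounded measurable $\varphi$,*
$$\varphi(0)+2mE\varphi(A)=p^{-2}E[e^U\varphi(D)].\tag{B.3}$$
*Moreover,*
$$w=p^2(1+2m)\le1+2\gamma\le2,\qquad a\ge w,\qquad d_1\ge\gamma,\qquad d_2\ge(1-p^2)\gamma.$$

*Proof.* The measure $\nu(dx)=e^{x/2}P(X\in dx)$ is symmetric and atomless, with mass $\rho<1$. Let $\nu_\pm$ be the restrictions of $\sum_{j\geq1}\nu^{*j}/j$ to the two half-lines. In the convolution algebra,
$$\sum_{j\ge0}\nu^{*j}=\exp(\nu_+)*\exp(\nu_-).$$
By (2.2), $\exp(\nu_+)(dx)=p^{-1}e^{x/2}P(M\in dx)$, and $\exp(\nu_-)$ is its reflection. Integrating $e^{-|x|/2}\varphi(|x|)$ proves (B.3). The choice $\varphi=1$ gives $w=p^2(1+2m)$.

The maximal inequality for the martingale $e^{S_j}$ gives $P(M\ge y)\le e^{-y}$. Hence $\gamma\le1/2$, and
$$w-1\le2E[e^M-1;M^*\ge M]\le2E[(e^M-1)e^{-M}]=2\gamma.$$

Condition on $M^*=y$, and apply the strong Markov property at the first passage of $S$ above $y$. On $\{M>y\}$, the difference $M-y$ is the overshoot plus an independent copy of $M$. Thus the law of $D$ given $D>0$ is that of $M$ plus an independent nonnegative variable. By (B.3), the same is true of $A$, since the weight $e^U=e^y$ does not involve the new copy.

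It follows that $a\ge w$ and $d_1\ge\gamma$. Since $P(D=0)=p^2$, also $1-Ee^{-D}\ge(1-p^2)\gamma$. Finally, $|Ee^{itA}|^2\le|Ee^{itM}|^2$. Integration against the standard Cauchy density gives $Ee^{-|A-B|}\le Ee^{-D}$, which proves the bound on $d_2$. $\square$

**Lemma 3.** *We have $v=m+m^2(1+a)$ and*
$$E\xi^2=2(v+m^2)-mP(D>A)-m^2\big\{2P(D>A+B)+E[e^{\min(A,B)};D>|A-B|]\big\}.\tag{B.4}$$
*Consequently, $E\xi^2\le\frac52v+3m^2\gamma$.*

*Proof.* Let $G_2=\sum_jjP(S_j\in\cdot)=G+G*G$. By (B.2),
$$\int_{(0,\infty)}\varphi\,dG_2=mE\varphi(A)+m^2E[\varphi(A+B)+e^{\min(A,B)}\varphi(|A-B|)].\tag{B.5}$$
Taking $\varphi=1$ gives the formula for $v$.

By (2.2), $(T,M)$ is distributed as the sum of the points $(j,x)$ of a Poisson process with intensity $j^{-1}P(S_j\in dx)$, $x>0$. The second moment formula for Poisson sums gives, for bounded $\chi$,
$$E[T^2\chi(M)]=\int_{(0,\infty)}E\chi(M+x)\,G_2(dx)+m^2E\chi(M+A+B).$$
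Take $\chi(x)=2P(M^*>x)$, for which $E\chi(M+x)=P(D>x)$ when $x>0$. Almost surely, $M=M^*$ only when $T=T^*=0$. Therefore $E\xi^2=2ET^2-2E[T^2;M<M^*]$, and (B.4) follows from (B.5).

The last expectation in (B.4) is at least $P(D>|A-B|)=1-2P(A>B+D)$. Writing
$$\psi(x)=P(x>B+D)-P(D>x+B),$$
we obtain
$$E\xi^2\le2v+m^2+m\{\psi(0)+2mE\psi(A)\}.$$
Now $\psi\le1$. Also $E\psi(D)=0$, by exchanging two independent copies of $D$. By (B.3), the term in braces equals
$$p^{-2}E[(e^U-1)\psi(D)]\le p^{-2}(w-1)=(1+2m)(1-1/w)\le\tfrac12+2m(w-1),$$
where we used $1\le w\le2$. Since $a\ge w$, we also have $v/2\ge m/2+m^2+m^2(w-1)/2$. Hence
$$E\xi^2\le\tfrac52v+\tfrac32m^2(w-1)\le\tfrac52v+3m^2\gamma.\qquad\square$$

**Lemma 4.** *With $Q=md_1+m^2(2d_1+d_2)$,*
$$E\xi_B^2\ge\frac{2v^2}{2v-Q}\ge v+\frac Q2.$$

*Proof.* Let $h(x)=\min(1,e^x)$, so that $N=\sum_{j\geq1}h(S_j)$. Then $EN=2m$ and
$$EN^2=\int h^2\,dG+2\iint h(x)h(x+y)\,G(dx)G(dy).$$
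By (B.2), the first integral is $m(2-d_1)$. In the double integral, the sign patterns $(+,+)$, $(+,-)$, $(-,+)$ and $(-,-)$ of $(x,y)$ contribute $m^2$ times
$$1,\qquad a,\qquad1-d_2/2,\qquad1-d_1,$$
respectively. Adding these terms gives $\operatorname{Var}N=2v-Q$. Since $\sum_jjc_j=2v$, Lemma 1 gives the first inequality. The second follows from $(2v-Q)(v+Q/2)\le2v^2$. $\square$

**Lemma 5.** *In the Gaussian case, $Q\ge m/2+3m^2/2$ and $v\le3(m+1/4)^2$.*

*Proof.* Here $X$ and $X^*$ are $N(-\eta^2/2,\eta^2)$, where $\eta^2=(\mu_1-\mu_2)^\top\Sigma^{-1}(\mu_1-\mu_2)$. The density of $S_j$ is $e^{-x/2-j\eta^2/8}$ times the $N(0,j\eta^2)$ density. Write $y=u^2+1/4$. The Fourier transform of $e^{-|x|/2}\cos tx$ is
$$k_t(u)=\frac{y+t^2}{(y+t^2)^2-4u^2t^2}>0.$$
Parseval's identity gives
$$E[\cos(tS_j);S_j>0]=\frac1{4\pi}\int_{\mathbb R}k_t(u)e^{-j\eta^2y/2}du,\qquad mE\cos tA=\frac1{4\pi}\int_{\mathbb R}\frac{k_t(u)\,du}{e^{\eta^2y/2}-1}.\tag{B.6}$$

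We claim that
$$0\le E\cos tA\le\frac1{1+t^2}.\tag{B.7}$$
The lower bound is clear. For $t\ne0$, put $\Delta=(1+t^2)k_t-k_0$, and note that $k_0=1/y$. The sign of $\Delta$ is that of $y^2+(t^2+3)y-(t^2+1)$, hence that of $y-y_t$ for some $y_t>0$.

Parseval's identity also gives $\int k_tk_0\,du=4\pi/(1+t^2)$, so $\int(\Delta/y)\,du=0$. The function $\omega(y)=y/(e^{\eta^2y/2}-1)$ is decreasing. Therefore
$$4\pi m\{(1+t^2)E\cos tA-1\}=\int\frac\Delta y\{\omega(y)-\omega(y_t)\}\,du\le0,$$
which proves (B.7).

Integrating (B.7) and its square against the Cauchy density gives $1-d_1\le1/2$ and
$$(1-d_2)+(1-d_1)^2=2\int\frac{(E\cos tA)^2}{\pi(1+t^2)}\,dt\le\frac34.$$
Thus $2d_1+d_2\ge5/4+d_1^2\ge3/2$, and the bound on $Q$ follows.

Finally, use (B.6) at $t=0$, with the inequalities $\sum_{j\geq1}e^{-jz}\ge1/z-1/2$ and $\sum_{j\geq1}je^{-jz}\le z^{-2}$. The integrals of $y^{-1},y^{-2},y^{-3}$ over $u\in\mathbb R$ are $2\pi,4\pi,12\pi$. Hence $m\ge2/\eta^2-1/4$ and $v\le12/\eta^4\le3(m+1/4)^2$. $\square$

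### Proof of Theorem 4.1

*Part* (i). Apply (3.2) to the posterior mean, take second moments and let $n\to\infty$. This gives $E\xi^2\le4E\xi_B^2$.

*Part* (ii). Lemma 2 gives $1/m\ge p^2$, and so
$$Q\ge m^2\{p^2\gamma+2\gamma+(1-p^2)\gamma\}=3m^2\gamma.$$
Since $\gamma>0$, Lemmas 3 and 4 yield
$$\tfrac52E\xi_B^2\ge\tfrac52v+\tfrac{15}4m^2\gamma>E\xi^2.$$

*Part* (iii). By (B.4), $E\xi^2<2(v+m^2)$. It therefore suffices, by Lemma 4, to show that $2v^2/(2v-Q)\ge v+m^2$. This is equivalent to
$$Q\ge\frac{2vm^2}{v+m^2}.$$
If $m\le1$, Lemma 5 gives $Q\ge2m^2$, which is enough. If $m>1$, it gives $v\le3m^2+2m$, and then
$$\frac{2vm^2}{v+m^2}\le m^2\,\frac{3m+2}{2m+1}\le\frac32m^2+\frac m4\le Q.$$

*Sharpness.* Let $f_2(y)=f_1(y-\varepsilon)$, where $0<\varepsilon<1$. Take $f_1$ to be supported on $[-1/2,1/2]$, and proportional there to either $e^{-\beta y}$ or $e^{-\beta y^2}$, with $\beta>0$. On the overlap of the supports, $\log(f_2/f_1)$ equals $\beta\varepsilon$ or $\beta\varepsilon(2y-\varepsilon)$, respectively.

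The support of $\pi$ is an interval $\{-K,\dots,K^*\}$. All errors are bounded by $W=K+K^*$, which has geometric tails uniformly in $\beta\le1$. As a function of the data, $\xi$ does not depend on $\beta$. We may therefore pass to the limit $\beta\downarrow0$ in the MSEs.

In this limit, $K$ and $K^*$ are independent, with $P(K\ge j)=P(K^*\ge j)=(1-\varepsilon)^j$. Given $W$, the variable $K$ is uniform on $\{0,\dots,W\}$. The $W$ intervening observations are independent and uniform on the overlap, whatever the value of $K$. The posterior becomes uniform on its support, so
$$E\xi_B^2\to E[W(W+2)]/12.$$

For the first density, the unique maximizer is $\xi=-K$, and
$$E\xi^2\to E[W(2W+1)]/6.$$
For the second, given $W$, the variable $\xi+K$ is the maximizer of a symmetric continuous random walk of $W$ steps, independent of $K$. It has the discrete arcsine law [Feller (1971), Section XII.8], with mean $W/2$ and variance $W(W+1)/8$. Hence
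$$E\xi^2\to E[W(W+2)]/12+E[W(W+1)]/8.$$
As $\varepsilon\to0$ we have $EW=o(EW^2)$, and the two efficiencies tend to $1/4$ and $2/5$.

It remains to smooth the examples. Fix $\beta$ and $\varepsilon$, and convolve $f_1$ with $N(0,\sigma^2)$. The result is positive, analytic and log-concave. Its log-likelihood ratio is analytic and nonconstant, so it has an atomless law. In the second example the smoothed model is symmetric.

As $\sigma\to0$, the densities converge almost everywhere and in $L^1$. Under a maximal coupling of the observations, each $Z_j$ therefore converges in probability. Also $\rho$ converges to a limit below one, so (2.1) controls the tails of $\sum_jj^2\min(1,Z_j)$ uniformly in $L^1$. Since the limiting maximizer is a.s. unique, $\xi$ and $\xi_B$ converge in $L^2$. The efficiencies converge, and both constants are sharp in the stated class. $\square$
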